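# One License Is Enough: A Sharp Audit-Length Threshold for AI Regulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulation achieves the *perfect market outcome* (PMO) when exactly the compliant providers find it profitable to enter. Singh et al. (2026) showed that a menu of one-observation licenses can achieve PMO precisely when the non-compliant distributions form a credal set. Their menus are in general infinite. We ask whether finitely many licenses, or just one, suffice when the length of the audit may be random. Let $t_n$ bound the probability that an audit uses more than $n$ observations. If $\sum_n n^{-3/2}\sqrt{\log(1/t_n)}$ converges, then a single license achieves PMO for every closed non-compliant set, convex or not, on every separable metric evidence space. If the series diverges, there is a credal set on three outcomes for which no finite menu does so, even with adaptive stopping. For regular tails, the same series decides whether a finite menu can enforce a checklist of two criteria. In particular, the tail $\exp(-n/\log^b n)$ suffices if and only if $b>2$. We also determine how much profit can be guaranteed to providers close to the boundary of compliance.

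## 1 Introduction

A regulator with black-box access to an AI service cannot verify compliance from finitely many queries. It can instead charge an entry fee and issue a license whose value depends on the evidence, so that providers screen themselves (Bates et al., 2022). Singh et al. (2026) call exact self-screening the *perfect market outcome* (PMO). Their Theorem 3.5 states that PMO is achievable if and only if the set $\mathcal P_0$ of non-compliant evidence distributions is closed and convex, that is, a *credal set*.

They point out two difficulties. First, a checklist of several criteria usually gives a non-convex $\mathcal P_0$. Second, the menu of licenses is infinite, and a provider must find a profitable one within it. Near the boundary, this can require almost exact knowledge of its own distribution. With a single posted license, a provider would only need to know whether it complies.

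A larger fixed sample does not give such a license in general. On a finite evidence space the expected payment is then a polynomial in the distribution, and even simple polytopes are not sublevel sets of one polynomial (McCormack, 2025). The remaining option is an audit of unbounded random length. This raises the question: *how rare can long audits be, if finitely many licenses are to achieve PMO?*

Suppose that an audit may exceed $n$ observations with probability at most $t_n$. Our main result (Theorem 3.1) is that **one license suffices for every closed $\mathcal P_0$ if**

$$\sum_{n\ge1}\frac{\sqrt{\log(1/t_n)}}{n^{3/2}}<\infty, \tag{1}$$

**and otherwise finite menus do not suffice even for all credal sets.**

**Our Contributions.** We prove this dichotomy with no regularity assumption on $(t_n)$. The license is explicit, its length is drawn before any evidence is seen, and its guarantees do not depend on the dimension of the evidence. We show that the profit it offers near the boundary is essentially the best that finite menus can guarantee (Theorem 3.2). We then show that ordinary checklists have the same threshold and profit rate under regular budgets (Theorem 3.4). Earlier results for coin tosses gave constructions with polynomial tails (Holtz et al., 2011) and an obstruction at exponential tails (Nacu and Peres, 2005). Condition (1) locates the exact transition between the two.

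## 2 Preliminaries

This section extends the licenses of Singh et al. to audits of random length and defines the quantities in our bounds.

**Notation and problem formulation:** The evidence space $\mathcal Z$ is a separable metric space, and $\Delta(\mathcal Z)$ is the set of its Borel probability measures with the weak topology. A provider of type $P\in\Delta(\mathcal Z)$ generates i.i.d. evidence $Z_1,Z_2,\ldots$ with law $P$. It is non-compliant if $P\in\mathcal P_0$. The entry fee $C$ and the market cap $R$ satisfy $0<C<R$.

### 2.1 Licenses, Menus and Budgets

Let $U$ be a uniform random seed independent of the evidence, and let $\mathcal F_n=\sigma(U,Z_1,\ldots,Z_n)$.

**Definition 2.1 (License).** A license consists of a stopping time $N\ge1$, almost surely finite under every type, and an $\mathcal F_N$-measurable payment $\pi\in[0,R]$. Its *profit* is $u_\pi(P)=\mathbb E_P[\pi]-C$. It is *non-adaptive* if $N$ depends only on $U$ and $\pi=\pi_N(Z_1,\ldots,Z_N)$ for continuous functions $\pi_n$.

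**Definition 2.2 (Implementation).** A menu $\Pi$ of licenses is *obedient* if $u_\pi\le0$ on $\mathcal P_0$ for all $\pi\in\Pi$. It *implements* $\mathcal P_0$, or achieves PMO, if in addition every $P\notin\mathcal P_0$ has some $\pi\in\Pi$ with $u_\pi(P)>0$.

Non-adaptive licenses with $N=1$ recover the setting of Theorem 3.5 of Singh et al.

**Definition 2.3 (Budget).** A *budget* is a sequence $1=t_0\ge t_1\ge\cdots$ of positive numbers tending to zero. A menu *respects* it if $\Pr_P(N>n)\le t_n$ for all its licenses, all $n$ and all $P$. The *resolution* of the budget is

$$\rho(n)=\sum_{m\ge n}m^{-3/2}\sqrt{\log(e/t_m)},\qquad n\ge1.$$

The budget is *ample* if $\rho(1)<\infty$, which is equivalent to (1).

### 2.2 Distance from Non-Compliance

Let $h$ be a continuous map from $\mathcal Z$ to the unit ball of a separable Hilbert space, and write $\mu_P=\mathbb E_P[h(Z)]$. A nonempty closed subset $F$ of that space defines a non-compliant set and a *slack* by

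$$\mathcal P_0=\{P:\mu_P\in F\},\qquad \delta(P)=\operatorname{dist}(\mu_P,F). \tag{2}$$

Every nonempty closed $\mathcal P_0$ has this form. Indeed, there are continuous functions $g_1,g_2,\ldots$, bounded by $1$, such that $P_n\to P$ if and only if $\mathbb E_{P_n}g_i\to\mathbb E_Pg_i$ for every $i$ (Parthasarathy, 1967, Section II.6). Take $h=(2^{-i}g_i)_{i\ge1}\in\ell^2$, and let $F$ be the closure of $\{\mu_P:P\in\mathcal P_0\}$.

## 3 Regulation with Finitely Many Licenses

We first characterise the budgets under which finite menus are sufficient.

**Theorem 3.1.** *For every budget $t$, the following are equivalent.*

1. *The budget is ample.*
2. *On every separable metric evidence space, every closed $\mathcal P_0$ is implemented by a single non-adaptive license respecting $t$.*
3. *On an evidence space with three outcomes, every credal set is implemented by a finite menu respecting $t$.*

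*Moreover, one fixed credal set is a counterexample to statement 3 for all budgets that are not ample.*

**Interpretation of Theorem 3.1.** The profit of a non-adaptive license is weakly continuous. Under an ample budget, therefore, the sets implemented by one such license are exactly the closed sets. Restricting to convex sets on three outcomes, while allowing adaptive stopping and any finite number of licenses, does not relax the condition on the budget at all.

The finiteness of the menu is essential. For a compliant $Q$ and small $\lambda>0$, the two-observation license

$$C+\lambda\big[\delta(Q)^2-\langle h(Z_1)-\mu_Q,\;h(Z_2)-\mu_Q\rangle\big]$$

has profit $\lambda(\delta(Q)^2-\|\mu_P-\mu_Q\|^2)$. This is the usual unbiased estimate of a squared distance between means (Gretton et al., 2012). The infinite menu of these licenses implements $\mathcal P_0$, but a provider must locate its own mean to within its slack in order to use it.

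Our next result quantifies the incentive to enter. At slack of order $\rho(n)$, the best guaranteed profit is about $t_n$.

**Theorem 3.2.** *Let $t$ be ample and let $\varepsilon\in(0,1)$.*

*(a) Put $K=28\sqrt{\log(8eR/(C\varepsilon^2))}$. For every $\mathcal P_0$ of the form (2), there is a non-adaptive license respecting $t$ such that $u_\pi=0$ on $\mathcal P_0$ and, for all $n\ge1$,*

$$\delta(P)\ge K\rho(n)\quad\Longrightarrow\quad u_\pi(P)\ge(1-\varepsilon)(R-C)\,t_n .$$

*(b) There is a closed $\mathcal P_0$ on three outcomes, independent of $t$ and $\varepsilon$, with the following property for Euclidean slack. For every finite obedient menu $\Pi$ respecting $t$ there is $c>0$ such that, for all large $n$, some type $P$ satisfies*

$$\delta(P)\ge c\rho(n)\qquad\text{and}\qquad\max_{\pi\in\Pi}u_\pi(P)\le R\,t_n^{1-\varepsilon}. \tag{3}$$

The sets behind these lower bounds are designed to work for arbitrary budgets. Under a mild condition on the budget, everyday requirements are equally hard. Call $t$ *regular* if there is an integer $A\ge2$ with $t_{An}\le t_n^2$ for all large $n$. Examples are $\exp(-n^\beta)$ and $\exp(-n/\log^b n)$.

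**Definition 3.3 (Monotone Rule).** Let $h=(h_1,\ldots,h_k)$ be a continuous vector of scores with $\|h\|\le1$, and suppose that $0$ is interior to the convex hull of $h(\mathcal Z)$. A type $P$ *passes* criterion $i$ if $\mathbb E_Ph_i>0$. A *monotone rule* declares $P$ compliant when the set of passed criteria belongs to a given family that is closed under taking supersets. The *checklist* is the rule that requires all $k$ criteria.

Here $F$ in (2) is the set of vectors in $\mathbb R^k$ that fail the rule. The interior condition says that the criteria can vary independently near their thresholds.

**Theorem 3.4.** *Let $\mathcal P_0$ come from a monotone rule and be non-convex, as it is for every checklist with $k\ge2$. Let $t$ be regular. A finite menu respecting $t$ that implements $\mathcal P_0$ exists if and only if $t$ is ample. When $t$ is ample, the conclusion of Theorem 3.2(b) holds for this $\mathcal P_0$.*

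**Implications for regulators.** A monotone rule with convex $\mathcal P_0$ is either trivial or asks for at least one criterion from a list (Appendix E). One single-observation license per listed criterion implements it. Thus, for monotone rules and finite menus, the credal characterisation remains exactly true under every regular budget that is not ample. This includes all audits with exponential tails, and even the tail $\exp(-n/\log^2 n)$. At $\exp(-n/\log^{2.01}n)$, one license enforces any monotone rule.

## 4 Constructing the Single License

We now describe the license of Theorem 3.2(a). Consider an infinite sequence of tests on growing samples, with thresholds decreasing to zero. A provider earns a credit at each test it passes and loses all its credit at each test it fails. A non-compliant provider ends with nothing, whereas a compliant one keeps some credit with positive probability. The license is a bounded unbiased estimator of this final credit.

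**The audit length.** Put $a=\varepsilon/2$. For $j\ge0$, let $s_j$ be the largest integer power of $1-a$ not exceeding $t_{2^j-1}$. Draw $N=2^j$ with probability $q_j=s_j-s_{j+1}$. Let $\mathcal J=\{j:q_j>0\}$, and let $j^-$ denote the predecessor of $j$ in $\mathcal J$.

**The tests.** Define

$$\eta_j=a^2\,\frac CR\,s_{j+1},\qquad \gamma_j=\sqrt{3\cdot2^{-j}\log(e/\eta_j)},\qquad r_j=2\sum_{i\ge j}\gamma_i .$$

Let $\hat\mu_j$ be the mean of $h(Z_1),\ldots,h(Z_{2^j})$. Set $T_j=1$ if $\operatorname{dist}(\hat\mu_j,F)\ge r_j$, set $T_j=0$ if this distance is at most $r_j-\gamma_j$, and interpolate linearly in between.

**The payment.** For $j\in\mathcal J$, define the credit by $V_j=(V_{j^-}+q_j)T_j$, with $V_{j^-}=0$ at the first level. Let $B_j$ be the average of the lost credit $V_{j^-}(1-T_j)$ over all permutations of the first $2^j$ observations. When $N=2^j$, pay

$$\pi=C+(R-C)\Big(T_j-\frac{B_j}{q_j}\Big). \tag{4}$$

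Although $q_j$ may be tiny, the ratio $B_j/q_j$ is bounded on every sample. Credit is lost only when a subsample and the full sample disagree by more than $\gamma_{j^-}$, and this is unlikely under a random permutation. Condition (1) says exactly that the required gaps $\gamma_j$ have a finite sum.

**Connection to hypothesis testing:** The ratio $\pi/R$ is a randomised test. Its power equals $C/R$ throughout $\mathcal P_0$ and is larger everywhere else. Hence every weakly closed null hypothesis has a strictly unbiased test against its whole complement, at any level in $(0,1)$. The sample size can be drawn in advance with tail $\exp(-n/\log^b n)$ for any $b>2$. For $b=2$ the statement is false, even for sequential tests.

## 5 Worked Examples

**The profit near the boundary.** Theorem 3.2 gives the following worst-case rates for finite menus as the slack $\delta$ tends to zero.

| Budget $t_n$ for large $n$ | Order of $\rho(n)$ | Best guaranteed profit at slack $\delta$ |
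|---|---|---|
| $n^{-\beta}$, $\beta>0$ | $\sqrt{(\log n)/n}$ | $\delta^{2\beta+o(1)}$ |
| $\exp(-n^\beta)$, $0<\beta<1$ | $n^{-(1-\beta)/2}$ | $\exp(-\Theta(\delta^{-2\beta/(1-\beta)}))$ |
| $\exp(-n/\log^b n)$, $b>2$ | $(\log n)^{1-b/2}$ | $\exp(-\exp(\Theta(\delta^{-2/(b-2)})))$ |
| $\exp(-n/\log^b n)$, $b\le2$ | $\infty$ | PMO can be impossible |

**The expected cost of PMO.** Fix a target slack $\delta\le1$. Put $n_0=\lceil25K^2/\delta^2\rceil$ and $t_n=\min\{1,\exp(1-\sqrt{n/n_0})\}$. Integral comparison gives $\rho(n_0)\le5/\sqrt{n_0}$ and $\mathbb E N\le\sum_nt_n\le6n_0$. License (4) then achieves exact PMO and gives every provider with slack at least $\delta$ a $1-\varepsilon$ fraction of the maximal profit $R-C$. Its expected length is $O(\delta^{-2})$, the order already needed to distinguish two nearly fair coins whose biases differ by $\delta$.

**Worst-group accuracy.** Let the evidence be a group label $g\in\{1,\ldots,k\}$, with $k\ge2$, and a correctness indicator $y\in\{0,1\}$. Requiring accuracy above $\tau\in(0,1)$ in every group is the checklist with scores $h_i(g,y)=\mathbf 1[g=i](y-\tau)$. Singh et al. identify this requirement as non-credal. Theorem 3.4 determines exactly which regular budgets allow a finite menu to enforce it.

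**Mixtures of two baselines.** The Waterbirds experiment of Singh et al. takes $\mathcal P_0$ to be a line segment. Consider any nondegenerate segment in the interior of a finite simplex with at least three outcomes. By continuity, a single implementing license has zero profit on it. If the budget is not ample, Lemma B.4 forces zero profit on the compliant continuation of the segment as well. So a single license for this credal set exists if and only if (1) holds.

## 6 Related Work

We compare our results with work on statistical contracts, unbiased tests, exact simulation and quasianalytic functions.

**Principal-agent hypothesis testing.** Bates et al. (2022) relate obedient menus to e-values, and Singh et al. (2026) characterise when a menu can also retain all compliant providers. Shi et al. (2025) and Ramdas (2026) construct menus indexed by the agent's report in order to elicit private information. We study when the report can be restricted to finitely many values or dropped altogether.

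**Existence of unbiased tests.** Lehmann (1952) showed that nontrivial unbiased tests can fail to exist for multiparameter one-sided hypotheses. McCormack (2025) characterises the multinomial nulls with a strictly unbiased fixed-sample test as polynomial sublevel sets. Zhang et al. (2024) give existence criteria for exact and powerful e-values. Ram and Ramdas (2026) construct power-one sequential tests for weakly compact nulls. Those tests run forever with positive probability under the null, so they respect no budget.

**Bernoulli factories.** For binary evidence, a license amounts to a Bernoulli factory for $\mathbb E_P[\pi]/R$. Keane and O'Brien (1994) characterise the functions that have a factory, without tail bounds, and Paes Leme and Schneider (2022) treat several coins. Nacu and Peres (2005) identify exponential tails with analyticity, and Holtz et al. (2011) identify polynomial tails with Hölder smoothness. Dughmi et al. (2017) use factories to obtain exact incentive compatibility.

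Our construction borrows two devices from the simulation literature. Randomly sampling a telescoping series comes from McLeish (2011) and Rhee and Glynn (2015). Averaging over subsamples comes from Nacu and Peres (2005). Koskela et al. (2025) combine them to obtain non-adaptive factories with polynomial tails for smooth functions of one coin.

**Quasianalyticity.** Beurling's theorem concerns functions approximable within $t_n$ by polynomials of degree $n$. No nonzero such function vanishes on a set of positive measure if and only if $\sum n^{-2}\log(1/t_n)=\infty$ (see Borichev et al., 2004, Section 6.1). Applied to profits, it rules out $\exp(-n/\log^b n)$ only for $b\le1$. We use the idea of spreading smallness from this literature, and reach $b=2$ through the stronger complex growth bound of Lemma B.1. The parity argument in Appendix E adapts the classical fact that the complement of an open quadrant is not a basic closed semialgebraic set (see Andradas et al., 1996).

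## 7 Discussion

A random audit length can replace both the convexity assumption and the infinite menu, and (1) states exactly how heavy its tail must be.

The results assume i.i.d. evidence. A provider who randomises once among non-compliant models gains nothing. One who randomises independently at each query has the mixture as its type, and is treated as the requirement treats that mixture. A regulator who wishes to prohibit such mixtures can apply Theorem 3.1 to the closed convex hull of $\mathcal P_0$. Providers who change their model in response to the audit are not covered.

The payment (4) averages over permutations, and we make no claim that it can be computed efficiently. It also need not be monotone in the apparent strength of the evidence, a feature of unbiased tests criticised by Perlman and Wu (1999). Finally, we have not determined which irregular, non-ample budgets allow a finite menu for a checklist.

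# Appendix

## A Proof of Theorem 3.2(a)

We use a standard concentration bound.

**Lemma A.1.** *Let $X_1,\ldots,X_m$ lie in the unit ball of a separable Hilbert space. Suppose they are i.i.d. with mean $\mu$, or are drawn without replacement from a finite population with mean $\mu$. For $\eta\in(0,1)$, their average $\bar X$ satisfies*

$$\Pr\Big(\|\bar X-\mu\|>\sqrt{3\log(e/\eta)/m}\Big)\le\eta .$$

*Proof.* The cross terms in $\mathbb E\|\bar X-\mu\|^2$ are non-positive, so $\mathbb E\|\bar X-\mu\|\le m^{-1/2}$.

Reveal the draws one at a time. Given the past, the samples resulting from two values of the next draw can be coupled to differ in at most one element. Without replacement, this is done by exchanging the two population items. Each increment of the Doob martingale of $\|\bar X-\mu\|$ therefore lies, conditionally, in an interval of length $2/m$.

By the Azuma–Hoeffding inequality, $\|\bar X-\mu\|$ exceeds its mean by $x$ with probability at most $e^{-mx^2/2}$. Finally, $1+\sqrt{2\log(1/\eta)}\le\sqrt{3\log(e/\eta)}$. ∎

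We now verify the properties of the license in Section 4.

**Claim 1: The length respects the budget.** We have $s_0=1$ and $0<s_j\downarrow0$. Hence $\sum_jq_j=1$ and $\mathcal J$ is infinite. If $j$ is the least integer with $2^j>n$, then $\Pr(N>n)=s_j\le t_{2^j-1}\le t_n$.

Since the $s_j$ are powers of $1-a$, we also have

$$q_j\ge as_j\quad(j\in\mathcal J),\qquad\text{and hence}\qquad\sum_{j\in\mathcal J}\eta_j\le\sum_{j\in\mathcal J}aq_j=a. \tag{5}$$

**Claim 2: $2r_j\le K\rho(2^{j+1})$, so the thresholds are finite.** Put $\Lambda=\log(8eR/(C\varepsilon^2))$. From $s_{i+1}\ge t_{2^{i+1}}/2$ we get $\log(e/\eta_i)\le\Lambda\log(e/t_{2^{i+1}})$. The sum of $m^{-3/2}$ over $2^{i+1}\le m<2^{i+2}$ is at least $2^{-i/2}/4$. As $t$ is non-increasing,

$$\gamma_i\le4\sqrt{3\Lambda}\sum_{2^{i+1}\le m<2^{i+2}}m^{-3/2}\sqrt{\log(e/t_m)} .$$

Summing over $i\ge j$ and using $16\sqrt3<28$ proves the claim.

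**Claim 3: The payment is continuous and lies in $[0,R]$.** Continuity is clear from the construction. At the first level of $\mathcal J$ we have $B_j=0$. At a later level $j$, write $i=j^-$.

By induction, $0\le V_i\le T_i\sum_{l\le i}q_l\le T_i$. Thus $V_i(1-T_j)>0$ implies $T_i>0$ and $T_j<1$. In that case

$$\operatorname{dist}(\hat\mu_i,F)>r_i-\gamma_i=r_{i+1}+\gamma_i\qquad\text{and}\qquad\operatorname{dist}(\hat\mu_j,F)<r_j\le r_{i+1}.$$

Distance to $F$ is $1$-Lipschitz, so

$$V_i(1-T_j)\le\mathbf 1\big[\|\hat\mu_i-\hat\mu_j\|>\gamma_i\big].$$

Fix the $2^j$ observations and permute them uniformly. Then $\hat\mu_i$ is the mean of $2^i$ draws without replacement from a population with mean $\hat\mu_j$. Lemma A.1 gives $B_j\le\eta_i$. No level strictly between $i$ and $j$ belongs to $\mathcal J$, so $s_{i+1}=s_j$. By (5),

$$0\le B_j\le a^2(C/R)s_j\le(C/R)q_j .$$

The payment (4) therefore lies between $C-(R-C)C/R\ge0$ and $R$.

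**Claim 4: The profit has the stated values.** By exchangeability, $\mathbb E_PB_j=\mathbb E_P[V_{j^-}(1-T_j)]$. Hence $\mathbb E_P[q_jT_j-B_j]=\mathbb E_P[V_j-V_{j^-}]$. Unrolling the recursion gives $V_j=\sum_{i\le j}q_i\prod_{i\le l\le j}T_l$, with all indices in $\mathcal J$. By telescoping and dominated convergence,

$$\frac{u_\pi(P)}{R-C}=\lim_{j\in\mathcal J}\mathbb E_PV_j=\sum_{i\in\mathcal J}q_i\,\mathbb E_P\prod_{l\in\mathcal J,\;l\ge i}T_l . \tag{6}$$

If $P\in\mathcal P_0$, then $T_l>0$ implies $\|\hat\mu_l-\mu_P\|>\gamma_l$. Lemma A.1 gives $\mathbb E_PT_l\le\eta_l\to0$, so every term of (6) vanishes.

Now suppose that $\delta(P)\ge K\rho(n)$, and choose $j$ with $2^j\le n<2^{j+1}$. By Claim 2, $\delta(P)\ge2r_j\ge r_l+\gamma_l$ for all $l\ge j$. By Lemma A.1 and (5), with probability at least $1-a$ we have $T_l=1$ for all $l\in\mathcal J$ with $l\ge j$. Hence (6) is at least

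$$(1-a)s_j\ge(1-a)^2\,t_{2^j-1}\ge(1-\varepsilon)\,t_n .\qquad∎$$

## B Properties of Profit Functions

Fix an arbitrary license respecting a budget $t$. A *chart* is an affine map $\theta\mapsto Q_\theta=Q+\sum_i\theta_i\nu_i$ from $[-2,2]^d$ into $\Delta(\mathcal Z)$. Given a chart, put

$$f(\theta)=\frac{u_\pi(Q_\theta)}R,\qquad G_n=\frac{\pi-C}R\,\mathbf 1[N\le n],\qquad f_n(\theta)=\mathbb E_{Q_\theta}G_n .$$

The variable $G_n$ depends only on $U,Z_1,\ldots,Z_n$, so $f_n$ is a polynomial. Also $|f-f_n|\le t_n$, so $f$ is continuous. For the same reason, $u_\pi$ is continuous on the whole simplex when $\mathcal Z$ is finite.

**Lemma B.1.** *For $\theta\in[-1,1]^d$, $w\in\mathbb C^d$ and $m>n$,*

$$|f_n(\theta+w)|\le e^{n\|w\|_1^2/2},\qquad|(f_m-f_n)(\theta+w)|\le\sqrt{t_n}\;e^{m\|w\|_1^2/2}.$$

*Proof.* The measures $Q_\theta\pm\nu_i$ are probabilities. Hence $\ell_i=d\nu_i/dQ_\theta$ exists, has mean zero, and satisfies $|\ell_i|\le1$. The complex measure $Q_{\theta+w}$ has total mass one and density $1+\sum_iw_i\ell_i$ with respect to $Q_\theta$. The linear term has mean zero, so

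$$\mathbb E_{Q_\theta}\Big|1+\sum_iw_i\ell_i\Big|^2\le1+\|w\|_1^2\le e^{\|w\|_1^2}.$$

The two polynomial values are the integrals of $G_n$ and $G_m-G_n$ against $n$ and $m$ copies of $Q_{\theta+w}$ respectively, averaged over $U$. Apply the Cauchy–Schwarz inequality, using $|G_n|\le1$ and $|G_m-G_n|\le\mathbf 1[N>n]$. ∎

For $L>0$, define

$$n(L)=\min\{n\ge1:t_n\le e^{-L}\},\qquad\sigma(L)=\min\big\{1,\sqrt{L/n(L)}\big\}.$$

**Lemma B.2.** *Let $d=1$, $x\in[0,1]$ and $0<r\le\sigma(L)$. If $|f|\le e^{-L}$ on $[x-r,x]$, then*

$$|f(x+s)|\le3\exp\big(-L(1-2\sqrt{s/r})\big)\qquad\text{for }0<s<r,\ x+s\le1 .$$

*Proof.* The polynomial $g=f_{n(L)}$ satisfies $|g|\le2e^{-L}$ on $[x-r,x]$. By Lemma B.1, it satisfies $|g|\le e^{L/2}$ on the closed complex disc of radius $r$ about $x$.

Slit this disc along $[x-r,x]$. On the slit disc, the function

$$\omega(z)=\frac{\operatorname{Re}\arctan\sqrt{(z-x)/r}}{\arctan1}$$

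is bounded and harmonic. It equals $0$ on the slit and $1$ on the circle, apart from their common point. The maximum principle gives

$$\log|g|\le(1-\omega)(\log2-L)+\omega L/2\le\log2-L+\tfrac32L\omega .$$

Now use $\omega(x+s)\le\frac43\sqrt{s/r}$ and $|f-g|\le e^{-L}$. ∎

Iterating this estimate produces the series (1).

**Lemma B.3.** *Let $d=1$. Suppose there is $\kappa\in(0,1]$ such that, for all large integers $L$,*

$$|f|\le e^{-L}\quad\text{on }[-\kappa\sigma(L),0]. \tag{7}$$

*Let $\varepsilon\in(0,1)$ and $c=\kappa\varepsilon^2/400$. Then, for all large $n$,*

$$|f|\le t_n^{1-\varepsilon}\quad\text{on }\big[0,\;c\min\{1,\rho(n)\}\big].$$

*In particular, if $t$ is not ample, then $f=0$ on $[0,c]$.*

*Proof.* Put $L=\lfloor\log(1/t_n)\rfloor$, $L_k=2^kL$ and $\sigma_k=\sigma(L_k)$. Take $n$ large enough that $L\ge5$ and (7) holds for every $L_k$. In what follows, all intervals are truncated on the right at $1$.

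Suppose that $k\ge1$ and $|f|\le e^{-L_k}$ on $[0,x]$. Together with (7), this gives the same bound on $[x-\kappa\sigma_k,x]$. Lemma B.2 then yields

$$|f|\le3e^{-3L_k/4}\le e^{-L_{k-1}}\quad\text{on }[0,\;x+\kappa\sigma_k/64].$$

Start from $x=0$ at an arbitrarily large $k$ and descend to $k=1$. By continuity, $|f|\le e^{-L}$ on $[0,\frac\kappa{64}\sum_{k\ge1}\sigma_k]$.

Apply Lemma B.2 once more, with $r=\kappa\sigma_0$ and $s\le\varepsilon^2r/64$. For large $n$, we obtain

$$|f|\le3e^{-(1-\varepsilon/4)L}\le3e\,t_n^{1-\varepsilon/4}\le t_n^{1-\varepsilon}\quad\text{on }\Big[0,\;\frac{\kappa\varepsilon^2}{64}\sum_{k\ge0}\sigma_k\Big].$$

It remains to compare this sum with $\rho(n)$. We have $n(L)\le n$ and $n(L_k)\to\infty$. For $n(L_k)\le m<n(L_{k+1})$ we have $\log(e/t_m)\le3L_k$. Since $\sum_{m\ge p}m^{-3/2}\le3p^{-1/2}$,

$$\rho(n)\le3\sqrt3\sum_{k\ge0}\sqrt{L_k/n(L_k)} .$$

Hence $\sum_{k\ge0}\sigma_k\ge\frac16\min\{1,\rho(n)\}$, which proves the bound. If $t$ is not ample, then $\rho(n)=\infty$ for all $n$, and we let $n\to\infty$. ∎

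**Lemma B.4.** *Let $\mathcal Z$ be finite, with open simplex $\Delta^\circ$, and suppose that $t$ is not ample. If $u_\pi$ vanishes on a nondegenerate segment in $\Delta^\circ$, then it vanishes on the whole chord of $\Delta^\circ$ containing that segment. If it vanishes on a nonempty open set, then it vanishes identically.*

*Proof.* Extend the segment to a maximal interval of zeros on its chord. Suppose that this interval has an endpoint in $\Delta^\circ$. Choose a one-dimensional chart along the chord, centred at that endpoint, with $f=0$ on $[-1,0]$. Then (7) holds, and Lemma B.3 extends the interval, a contradiction. For the second statement, join any point of $\Delta^\circ$ to the open set by a chord, and use continuity at the boundary of the simplex. ∎

## C Proof of Theorem 3.1

**(1 ⇒ 2).** If $\mathcal P_0$ is empty, pay $R$. Otherwise, represent it as in (2) and apply Theorem 3.2(a). Every compliant type has positive slack and $\rho(n)\to0$, so its profit is positive.

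**(2 ⇒ 3).** Credal sets are closed.

**(3 ⇒ 1).** Identify the simplex on three outcomes with a triangle in $\mathbb R^2$ centred at the origin. Choose $\lambda>0$ such that the closed disc of radius $\lambda$ lies in $\Delta^\circ$. Let $v_1,v_2,\ldots$ be dense in the unit circle, and put

$$\mathcal P_0=\Big\{\lambda\sum_{i\ge1}2^{-i}a_iv_i:\ |a_i|\le1\Big\}.$$

This set is compact and convex, and it does not depend on $t$. For a unit vector $\xi$, let $\psi(\xi)=\max_{p\in\mathcal P_0}\langle p,\xi\rangle$, and define the supporting chord

$$\Gamma_\xi=\{p\in\Delta^\circ:\langle p,\xi\rangle=\psi(\xi)\}.$$

If $\xi\perp v_i$, then varying $a_i$ shows that $\Gamma_\xi$ contains a nondegenerate edge of $\mathcal P_0$. Such directions $\xi$ are dense in the circle.

Suppose that $t$ is not ample and that a finite menu $\Pi$ respecting $t$ implements $\mathcal P_0$. Discard all licenses whose profit is identically zero. The remaining menu still implements $\mathcal P_0$, so by continuity $\max_\pi u_\pi=0$ on the boundary of $\mathcal P_0$.

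Each edge is thus covered by finitely many closed zero sets, and one of them contains a nondegenerate subsegment. By Lemma B.4, the corresponding profit vanishes on the whole chord through that edge.

Let $D_\pi=\{\xi:u_\pi=0\text{ on }\Gamma_\xi\}$. These sets are closed, because $\psi$ and $u_\pi$ are continuous. Their finite union is dense, so it is the whole circle. Hence some $D_\pi$ contains a nondegenerate arc $I$.

Take non-parallel $\xi_1,\xi_2\in I$, and perturb a point of $\Gamma_{\xi_1}\setminus\Gamma_{\xi_2}$. This gives a nonempty open set of points $p\in\Delta^\circ$ at which $\langle p,\xi_1\rangle-\psi(\xi_1)$ and $\langle p,\xi_2\rangle-\psi(\xi_2)$ have opposite signs. By the intermediate value theorem, each such $p$ lies on $\Gamma_\xi$ for some $\xi\in I$.

So $u_\pi$ vanishes on an open set, and by Lemma B.4 it vanishes identically. Such licenses were discarded, which is a contradiction. ∎

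## D Proof of Theorem 3.2(b)

Let $\mathcal P_0$ be the Sierpiński gasket obtained from a closed triangle in $\Delta^\circ$ by repeatedly deleting open middle triangles.

**Claim: Every neighbourhood of a point of $\mathcal P_0$ contains a one-dimensional chart with $Q_x\in\mathcal P_0$ for $x\le0$ and $\delta(Q_x)\ge c'x$ for $x\ge0$, where $c'>0$.**

The neighbourhood contains a retained triangle $p_1p_2p_3$ of the construction. Put $p_2'=(p_1+p_2)/2$ and $p_3'=(p_1+p_3)/2$. The segment from $(p_1+p_2')/2$ to $(p_2'+p_3')/2$ is an edge of a smaller retained triangle, so it lies in $\mathcal P_0$. Its continuation crosses the side $p_2'p_3'$ transversally at the midpoint and enters the deleted middle triangle of $p_1p_2p_3$. A short chart along this line, centred at that midpoint, proves the claim.

Now let $\Pi$ be a finite obedient menu respecting $t$. For $P\in\mathcal P_0$, put $S(P)=\{\pi\in\Pi:u_\pi(P)=0\}$. Choose $P^*\in\mathcal P_0$ minimising $|S(P^*)|$.

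By obedience and continuity, all licenses outside $S(P^*)$ have negative profit on some neighbourhood $W$ of $P^*$. For $P\in W\cap\mathcal P_0$ we then have $S(P)\subseteq S(P^*)$, and minimality gives equality. So every license in $S(P^*)$ has zero profit throughout $W\cap\mathcal P_0$.

Take a chart in $W$ as in the claim. The licenses in $S(P^*)$ satisfy (7) with $\kappa=1$, and the others have negative profit on the chart. For large $n$, Lemma B.3 shows that $P=Q_x$ with $x=\varepsilon^2\rho(n)/400$ satisfies (3). ∎

## E Proof of Theorem 3.4

Under a regular budget, vanishing to infinite order at one point is enough to apply Lemma B.3.

**Lemma E.1.** *Let $t$ be regular, and use the notation of Appendix B. Then $f$ is infinitely differentiable on $(-1,1)^d$. If $d=1$ and the Taylor series of $f$ at $0$ is zero, then (7) holds for some $\kappa\in(0,1]$.*

*Proof.* Let $L\ge2$ be a large integer, and put $n=n(L)$ and $m_j=A^jn$. Regularity gives $t_{m_j}\le e^{-2^jL}$. Write $f=f_n+\sum_{j\ge0}g_j$ with $g_j=f_{m_{j+1}}-f_{m_j}$. By Lemma B.1,

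$$|g_j(\theta+w)|\le e^{-2^jL/2}\,e^{m_{j+1}\|w\|_1^2/2}.$$

Apply Cauchy's estimates on polydiscs of radius $m_{j+1}^{-1/2}$. They bound each derivative of $g_j$ of order $l$ by a constant times $m_{j+1}^{l/2}e^{-2^jL/2}$, uniformly on the cube. These bounds are summable in $j$, so $f$ is smooth.

For $d=1$, use instead the radius $\sqrt{L/m_{j+1}}$ for $g_j$ and the radius $\sqrt{L/n}$ for $f_n$. This gives

$$\frac{|f^{(L)}(x)|}{L!}\le\Big(\frac{en}L\Big)^{L/2}\Big(1+\sum_{j\ge0}\big(A^{j+1}e^{-2^j}\big)^{L/2}\Big)\le\Big(\frac{Mn}L\Big)^{L/2},$$

where $M=e\big(1+\sum_jA^{j+1}e^{-2^j}\big)$ does not depend on $L$. If the Taylor series at $0$ vanishes, Taylor's theorem gives $|f(x)|\le(Mnx^2/L)^{L/2}$. This is at most $e^{-L}$ when $|x|\le\sigma(L)/(e\sqrt M)$. ∎

### Completing the Proof of Theorem 3.4

The set $\mathcal P_0$ is closed, so an ample budget suffices by Theorem 3.1. We prove the two negative statements together.

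**Step 1: Reduction to two criteria.** If every minimal compliant set of criteria has at most one element, then $\mathcal P_0$ is empty or an intersection of half-spaces, and so is convex. Hence there is a minimal compliant set $S$ with at least two elements, say $1,2\in S$.

By the interior condition, for small $\lambda>0$ there are types $P_i^\pm$ with mean score $\pm\lambda e_i$, for $i=1,2$. There is also a type $P^*$ whose mean score is $0$ in coordinates $1$ and $2$, is $\lambda$ in the other coordinates of $S$, and is $-\lambda$ outside $S$. Define the chart

$$Q_\theta=\tfrac13P^*+\tfrac1{12}\sum_{i=1}^2\big[(2+\theta_i)P_i^++(2-\theta_i)P_i^-\big].$$

Its first two mean scores are $\lambda\theta_1/6$ and $\lambda\theta_2/6$. By minimality of $S$, the type $Q_\theta$ is compliant exactly when $\theta_1,\theta_2>0$. In that case $\delta(Q_\theta)\ge\lambda\min\{\theta_1,\theta_2\}/6$. This also shows that $\mathcal P_0$ is non-convex whenever such an $S$ exists.

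**Step 2: Licenses with a nonzero Taylor series.** Let $\Pi$ be a finite obedient menu respecting $t$. By Lemma E.1, each function $f(\theta)=u_\pi(Q_\theta)/R$ is smooth near $0$. Suppose its Taylor series there is nonzero, and let $H$ be its lowest nonzero homogeneous term, of degree $l\ge0$. For $v$ outside the open positive quadrant, obedience gives

$$H(v)=\lim_{x\downarrow0}x^{-l}f(xv)\le0 .$$

If $l$ were odd, then applying this to $v$ and $-v$ would give $H(v)=0$ whenever $v_1v_2<0$. That would force $H\equiv0$. So $l$ is even, and $H(v)=H(-v)\le0$ on the positive quadrant as well.

A nonzero homogeneous polynomial in two variables vanishes in only finitely many directions. As $\Pi$ is finite, we can choose $v\in(0,1)^2$ at which all these leading terms are strictly negative. Every license with a nonzero Taylor series then has negative profit at $Q_{xv}$ for all small $x>0$.

**Step 3: The remaining licenses.** The other licenses have zero Taylor series along the one-dimensional chart $x\mapsto Q_{xv}$. By Lemma E.1, Lemma B.3 applies to them with a common constant $c$.

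If $t$ is not ample, their profits vanish for $0\le x\le c$. For small $x>0$, the compliant type $Q_{xv}$ then has no profitable license, so $\Pi$ does not implement $\mathcal P_0$.

If $t$ is ample, take $x=c\rho(n)$ with $n$ large. Every license has profit at most $Rt_n^{1-\varepsilon}$ at $Q_{xv}$, while $\delta(Q_{xv})\ge c\lambda\min\{v_1,v_2\}\rho(n)/6$. This is (3). ∎
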